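# How Many Newton-Type Clients Help? Tight Round Bounds for Least Squares on Arbitrarily Partitioned Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHybrid lets each client of a federated network take gradient-type or Newton-type steps. Its rate deteriorates with the condition number and does not improve with the number of Newton-type clients. We determine what such clients can achieve when non-IID data arise by partitioning a common pool.

We study population least squares with Gaussian features of arbitrary covariance, divided into $n$ comparable shares by an arbitrary rule. The server may query gradients, and may ask a Newton-type client to apply any spectral function of its Hessian. In high dimension, the optimal deterministic number of rounds for relative error $\varepsilon$ is $\Theta(T)$, where
$$n^{-2/T}+\varepsilon^{1/T}=1,$$
*whether one client is Newton-type or all of them are*. For fixed $\varepsilon$ this is $\Theta(\log n/\log\log n)$, with no dependence on the condition number.

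If the Newton-type clients may instead upload their Hessians, the same law holds with $1/n$ replaced by their combined share of the data. The lower bounds extend to randomized methods whose answers have any fixed finite precision. We also prove a slightly weaker upper bound for finite samples.

## 1 Introduction

We consider $n$ clients that communicate with a server in order to solve
$$\min_{\omega\in\mathbb R^d}\ f(\omega)=\sum_{i=1}^n p_if_i(\omega),\tag{1}$$
where client $i$ holds a share $p_i$ of the data and has the local loss $f_i$. Niu and Wei [1] proposed FedHybrid for networks in which only some clients can afford Newton-type updates. For local Hessians between $mI$ and $\ell I$ they prove a linear rate, whose contraction factor is never below $1-1/(4\kappa)$, with $\kappa=\ell/m$. They point out that their bound does not reflect the number of Newton-type clients, although their experiments do. They also motivate the method by the reliance of earlier second-order methods on IID local data.

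If the local losses are unrelated, no choice of client types removes the dependence on $\kappa$ [4]. The real-data experiments of [1], however, take a single dataset and distribute it according to the responses. This suggests a model in which the pooled data are regular and the partition is adversarial. We ask how far the guarantee of [1] can be improved in this model, and how the answer depends on the number of Newton-type clients.

**Contributions.** We answer both questions for population least squares with Gaussian features. For $p,\varepsilon\in(0,1)$, let $T(p,\varepsilon)$ solve $p^{2/T}+\varepsilon^{1/T}=1$. The lower bounds below concern the query methods of Section 2 in high dimension. These methods are deterministic, or randomized with answers of finite precision.

1. With comparable shares, $\Omega(T(1/n,\varepsilon))$ rounds are necessary even if every client is Newton-type. This is our main result. It rests on a partition of a Gaussian distribution for which every Newton-type query can be simulated by gradient queries.
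2. One Newton-type client suffices to match this bound, for every covariance and every such partition. For fixed $\varepsilon$, the bound $O(\log n/\log\log n)$ persists with high probability for finite samples, provided this client holds at least $16d$ points.
3. If Newton-type clients with combined share $p$ upload their Hessians, the optimal number of rounds lies between $T(p,\varepsilon)/2-2$ and $T(p,\varepsilon)+2$.

In this model, therefore, the first Newton-type client removes the condition number. Further ones gain at most a constant factor as long as they only answer vector queries.

**Related Work.** Hybrid updates were developed further in DISH [2] and by Li, Voulgaris and Freris [3]. The distributed rates in [1, 2] depend on the condition number. Arjevani and Shamir [4] proved round lower bounds that allow local Newton solves, both for unrelated losses and under a bound on the differences of the Hessians. See [10] for recent results under capped participation. The hard instances of [4] use two kinds of clients. By Lemmas 1 and 2 below, a Gaussian partition with two distinct Hessians is solved to fixed accuracy in $O(1)$ rounds by Newton-type clients, so a different construction is needed here.

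DANE [5], DiSCO [6], GIANT [7] and SPAG [8] precondition with local data, and their statistical guarantees assume that these data are representative. For non-IID clients, [8, 9] propose sharing a sample of the data. Our upper bound uses the conjugate gradient loop of DiSCO without any sharing. The usual analysis through the relative condition number gives no better than order $n\log(1/\varepsilon)$ here, because a client that holds a central slab of mass $1/n$ has relative condition number $\Omega(n^2)$. We know of no earlier tight bound for arbitrary partitions.

Several tools are borrowed. Lemma 1 is a variant of Kaporin's trace–determinant estimate [11], and we do not count it as a contribution. See [12] for the log-determinant divergence in preconditioning and [13] for related quasi-Newton rates. Tridiagonal chains and resisting oracles go back to [14], and we use random rotations as in [15]. Lemma 2 is the Gaussian maximum-entropy argument, and Lemma 4 adapts random coding from rate–distortion theory [16].

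**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$, and $e_j$ is the $j$th coordinate vector. For a matrix $E$, $\|E\|$ is the operator norm and $|E|_1$ is the sum of the absolute values of the entries. An *isometry* is a matrix with orthonormal columns. For $W\succ0$, let $\psi(W)=\operatorname{tr}(W-I)-\log\det W\ge0$.

## 2 Preliminaries

This section describes the data and the admissible methods.

**Assumption 1.** A data point is a random pair $(\xi,y)\in\mathbb R^d\times\mathbb R$ with $\xi\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$ and $\mathbb Ey^2<\infty$. Its owner $\iota\in[n]$ is a random variable that may depend on $(\xi,y)$ in any way. In (1),
$$p_i=\mathbb P(\iota=i)>0,\qquad f_i(\omega)=\tfrac12\mathbb E[(\xi^\top\omega-y)^2\mid\iota=i].$$

Thus $\nabla f_i(\omega)=H_i\omega-b_i$, where $H_i=\mathbb E[\xi\xi^\top\mid\iota=i]\succ0$ and $b_i=\mathbb E[y\xi\mid\iota=i]$, and $\nabla^2f=\Sigma$. We assume that the minimizer $\omega^*$ of $f$ is nonzero.

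A partition is *balanced* if $1/(2n)\le p_i\le2/n$ for all $i$. An instance is *well specified* if $y=\xi^\top\omega^*+\sigma\zeta$ for some $\sigma>0$, with $\zeta\sim\mathcal N(0,1)$ independent of $\xi$.

**Vector Methods.** As in [1], $J_2\subseteq[n]$ is the set of Newton-type clients. The server knows $J_2$ and the shares, and its computation is unrestricted. In each round it submits at most $Q$ queries at once, where $Q$ is arbitrary but independent of $d$.

- Any client answers a *gradient query* $v$ with $\nabla f_i(v)$.
- A client $i\in J_2$ also answers a *Newton-type query* $(\varphi,v,w)$ with $\varphi(H_i)(\nabla f_i(v)-w)$. Here $\varphi:(0,\infty)\to\mathbb R$ is any function, applied to the eigenvalues.

After $K$ rounds the server outputs a point $\hat\omega$. We impose no span condition on the queries or the output.

An iteration of FedHybrid takes one round. Its primal Newton step uses $\varphi(\lambda)=1/(\lambda+\mu)$, and its dual step needs a Hessian–vector product, which is a difference of two gradients. Exact proximal steps, and any number of constant-stepsize local gradient steps, are also Newton-type queries.

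**Matrix Methods.** A matrix method is a vector method whose server is also given $(H_i,b_i)$ for every $i\in J_2$ before the first round.

**Finite Precision.** An answer is *$\eta$-accurate* if its error has norm at most $\eta\|\varphi(H_i)\|(\|H_i\|\|v\|+\|w\|)$. For a gradient query we take $\varphi\equiv1$ and $w=0$. Answers are exact unless stated otherwise.

## 3 Algorithm

The upper bounds use conjugate gradients, preconditioned by the Hessian of a part of the data.

**Algorithm 1** (preconditioner $H\succ0$).

1. Set $\omega^0=0$ and collect $g^0=\nabla f(0)$. Set $a^{-1}=0$.
2. For $k=0,\dots,t-1$, stopping if $g^k=0$:
   - Obtain $H^{-1}g^k$. Let $a^k$ be $H^{-1}g^k$ plus the multiple of $a^{k-1}$ that makes $(a^k)^\top\Sigma a^{k-1}=0$.
   - Collect $\Sigma a^k=\nabla f(a^k)-g^0$.
   - Let $\omega^{k+1}$ minimize $f$ on $\omega^k+\mathbb Ra^k$, and set $g^{k+1}=g^k+\Sigma(\omega^{k+1}-\omega^k)$.

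With $H=H_i$ for one $i\in J_2$, this is a vector method with $2t+1$ rounds. With $H=\mathbb E[\xi\xi^\top\mid\iota\in J_2]$, it is a matrix method with $t+1$ rounds.

We measure a point by its relative optimality gap
$$\Delta(\omega)=\frac{f(\omega)-f(\omega^*)}{f(0)-f(\omega^*)}=\frac{\|\omega-\omega^*\|_\Sigma^2}{\|\omega^*\|_\Sigma^2}.$$
Let $W=\Sigma^{-1/2}H\Sigma^{-1/2}$. The next two lemmas control the algorithm.

**Lemma 1.** *Let $t\ge1$ and $q=t+1$. If $\Delta(\omega^t)>0$, there is an isometry $O\in\mathbb R^{d\times q}$ such that $X=(O^\top W^{-1}O)^{-1}$ satisfies*
$$\Delta(\omega^t)\le(1-\chi^{1/t})^t,\qquad \chi:=\frac{\det X}{(\operatorname{tr}X/q)^q}\ge \mathrm e^{-\psi(W)}.$$

**Lemma 2.** *Under Assumption 1, if $H=\mathbb E[\xi\xi^\top\mid\mathcal E]$ for an event $\mathcal E$ of probability $p$, then $\psi(W)\le2\log(1/p)$.*

Lemma 2 says that a part of a Gaussian pool can be badly distorted in only a few directions.

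## 4 Complexity Analysis

Section 4.1 states the results, and Section 4.2 outlines the main lower bound.

**Performance Metric.** For $p\in(0,1)$ and real $t>0$, define
$$\rho_p(t)=(1-p^{2/t})^t.$$
This function decreases in both $p$ and $t$, and it equals $\varepsilon$ at $t=T(p,\varepsilon)$.

We call an error level $\rho$ *unavoidable* for a class of $K$-round methods on a family of instances if, for all $Q$ and $\eta>0$, both of the following hold in every sufficiently large dimension.

- Every deterministic method has $\Delta(\hat\omega)\ge\rho$ on some instance, with exact answers.
- Every randomized method has $\Delta(\hat\omega)\ge\rho$ with probability at least $0.99$ on some instance, under some $\eta$-accurate answering rule.

### 4.1 Round Complexity under Arbitrary Partitions

**Theorem 1 (vector methods).** *Let $n\ge2$ and $t,K\ge1$, and consider instances satisfying Assumption 1.*

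*(a) For any $i\in J_2$, Algorithm 1 with $H=H_i$ attains $\Delta\le\rho_{p_i}(t)$ in $2t+1$ rounds.*

*(b) Even if $J_2=[n]$, the level $\rho_{1/n}(320(K+2))$ is unavoidable for $K$-round vector methods on well-specified balanced instances. These instances can be chosen with $I\preceq H_i\preceq\kappa I$, where $\kappa=48(K+2)^2n^{1/(20(K+2))}$, and with equal shares when $n$ is even.*

**Theorem 2 (matrix methods).** *Fix the shares and $J_2$, with $p=\sum_{i\in J_2}p_i\in(0,1)$, and let $t,K\ge1$. Under Assumption 1, a matrix method attains $\Delta\le\rho_p(t)$ in $t+1$ rounds. The level $\rho_p(2K+4)$ is unavoidable for $K$-round matrix methods on well-specified instances.*

Let $K^*$ be the least $K\ge1$ for which a deterministic method guarantees $\Delta\le\varepsilon$ in every dimension.

**Corollary 1.** *Under Assumption 1, for vector methods on balanced partitions and every nonempty $J_2$,*
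$$T(1/n,\varepsilon)/960\le K^*\le4T(1/n,\varepsilon)+3.$$
*For matrix methods as in Theorem 2, $T(p,\varepsilon)/2-2\le K^*\le T(p,\varepsilon)+2$. If $L_+$ and $L_-$ are the larger and the smaller of $2\log(1/p)$ and $\log(1/\varepsilon)$, then*
$$T(p,\varepsilon)=\Theta\!\left(\frac{L_+}{\log(1+L_+/L_-)}\right).$$

**Remark 1.** Take equal shares, a fixed $\varepsilon$, and $r$ Newton-type clients. For $r=0$, the classical $\Omega(\sqrt\kappa)$ bound applies already to identical clients; it also follows from Lemma 3 with all $H_i=A$. For $1\le r\le n$ and even $n$, vector methods need $\Theta(\log n/\log\log n)$ rounds, and the hard instances have $\kappa$ polylogarithmic in $n$. Matrix methods need $\Theta(\log(n/r)/\log\log(n/r))$ rounds when $n/r$ is large, and $O(1)$ rounds when it is bounded. We have not optimized the constants.

The next theorem treats a finite dataset. The adversary may choose the responses and the partition after seeing the features.

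**Theorem 3 (finite samples).** *Let $\xi_1,\dots,\xi_N$ be IID $\mathcal N(0,\Sigma)$, let $16d\le N_0\le N$, and put $p=N_0/N$. With probability at least $1-3\mathrm e^{-N_0/32}$, the following holds simultaneously for all responses, all $S\subseteq[N]$ of size $N_0$, and all $t\ge1$. Algorithm 1, applied to the pooled empirical loss with $H=N_0^{-1}\sum_{j\in S}\xi_j\xi_j^\top$, satisfies*
$$\Delta(\omega^t)\le(1-c\,p^{5/t})^t,$$
*where $c>0$ is an absolute constant.*

For $p\ge1/(2n)$, this bound tends to zero at $t=\lceil10\log n/\log\log n\rceil$ as $n\to\infty$.

### 4.2 Proof Sketch

The difficulty in Theorem 1(b) is to meet two requirements at once. No function of a local Hessian may reveal more than a gradient does. Yet the Hessians must be the second moments of the parts of a single Gaussian, and by Lemma 2 this makes each of them a fairly good preconditioner. The proof has three steps.

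**Step 1.** We identify a structure that forces slow progress. Let $q=K+2$ and $\theta\in(0,1)$. Define the symmetric tridiagonal matrix $A\in\mathbb R^{q\times q}$ by
$$x^\top Ax=\|x\|^2+\frac{\theta}{(1-\theta)^2}\sum_{j<q}(x_j-x_{j+1})^2+\frac{\theta}{1-\theta}(x_1^2+x_q^2).$$
Then $A\succ I$. Direct multiplication, the identity $\det(\theta^{|j-k|})_{j,k}=(1-\theta^2)^{q-1}$, and the absolute row sums give
$$(A^{-1})_{jk}=\frac{1-\theta}{1+\theta}\,\theta^{|j-k|},\qquad\det A=\frac{1-\theta^2}{(1-\theta)^{2q}},\qquad\|A\|\le\Big(\frac{1+\theta}{1-\theta}\Big)^2.\tag{2}$$

An instance on $\mathbb R^D$ is a *chain* if its coordinates are divided into levels $1,\dots,q$, with coordinate $j$ in level $j$ for $j\le q$, so that:

- $\Sigma$ is block diagonal with first block $A$, and $b_i=e_1$ for all $i$;
- each $H_i\succeq I$ is block tridiagonal with respect to the levels;
- for $i\in J_2$, $H_i$ has at most two distinct eigenvalues.

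Its *embedding* by an isometry $U\in\mathbb R^{d\times D}$ replaces $\xi$ with $U\xi+(I-UU^\top)\xi'$, where $\xi'$ is an independent standard Gaussian vector. Embedding preserves the shares and well-specifiedness.

**Lemma 3.** *On the embeddings of a chain, the level $\theta^{2q}$ is unavoidable for $K$-round vector methods, even if the server is told $Ue_1$ in advance.*

**Step 2.** We find second moments that a partition can produce. Let $z$ be a standard Gaussian vector. Call a tuple of $n$ matrices $(W_a)$ *realizable* if there are functions $\alpha_a\ge0$ with
$$\sum_a\alpha_a=1,\qquad\mathbb E\alpha_a(z)=1/n,\qquad n\,\mathbb E[\alpha_a(z)zz^\top]=W_a.$$
Here $\alpha_a(z)$ is the probability that $z$ goes to client $a$. The realizable tuples form a convex set, which is invariant under simultaneous orthogonal conjugation.

Let $n=2h$, and index the clients by $(i,s)\in[h]\times\{\pm1\}$. Write $z=(z_0,z_1,\dots,z_h,\zeta)$ with $z_j\in\mathbb R^q$ and $\zeta\in\mathbb R$. For $G\in\mathbb R^{q\times q}$, let $W_{i,s}(G)$ agree with the identity, except that its $(0,i)$ block is $sG$ and its $(i,0)$ block is $sG^\top$.

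**Lemma 4.** *If $\|G\|\le1-n^{-1/(40q)}$, then $(W_{i,s}(G))$ is realizable.*

The proof treats $\pm z_1,\dots,\pm z_h$ as a random codebook and gives the data point to a client whose codeword is close to $z_0$. Small corrections come from a second lemma.

**Lemma 5.** *If the matrices $E_a$ are symmetric, $\sum_aE_a=0$ and $|E_a|_1\le1/3$, then $(I+E_a)$ is realizable.*

**Step 3.** We combine the two. Every client receives the same block $A$ on the shared coordinates. Client $(i,s)$ couples these coordinates to the $i$th private block so that its Hessian equals $I+(\kappa-1)P$, with $P$ a block tridiagonal orthogonal projection. The couplings of $(i,+)$ and $(i,-)$ cancel in the average. After whitening, the Hessians are a convex combination of the tuples in Lemmas 4 and 5. They therefore come from a partition, and Lemma 3 applies. The details are in Appendix B.1.

## 5 Conclusion

For least squares on a balanced partition of a Gaussian pool, one Newton-type client replaces the condition number in the guarantee of FedHybrid by $\log n/\log\log n$ at fixed accuracy. Among vector methods, further Newton-type clients cannot improve the worst-case order. Their number does matter once Hessians can be uploaded.

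Some cases remain open. Our lower bounds concern population losses in high dimension, with unrestricted noise level, and clients that use their data only through $f_i$. They do not cover randomized methods with exact answers. We also do not know whether the same law holds for logistic regression.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

Let $x_k=\Sigma^{1/2}(\omega^k-\omega^*)$, $\gamma_k=\|x_k\|^2$, and $\mathcal K_k=\operatorname{span}\{W^{-j}x_0:1\le j\le k\}$. The minimization property of conjugate gradients says that $x_k\in x_0+\mathcal K_k$ and $x_k\perp\mathcal K_k$. For $j<k$, both $W^{-1}x_j$ and $x_j-x_k$ lie in $\mathcal K_k$. Hence
$$x_j^\top W^{-1}x_k=0,\qquad x_j^\top x_k=\gamma_k.$$

The vectors $x_0,\dots,x_t$ are nonzero and $W^{-1}$-orthogonal, so they are independent. Write $[x_0\ \cdots\ x_t]=OR$, with $O$ an isometry and $R$ invertible. Then $\Lambda=R^\top X^{-1}R$ is diagonal, and $\Gamma=R^\top R$ has entries $\gamma_{\max(j,k)}$. Subtracting consecutive rows gives $\det\Gamma=\gamma_t\prod_{k<t}(\gamma_k-\gamma_{k+1})$.

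The matrix $X=R\Lambda^{-1}R^\top$ has the same spectrum as $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$. The AM–GM inequality for the diagonal of the latter yields
$$\chi\le\frac{\det\Gamma}{\prod_k\Gamma_{kk}}=\prod_{k<t}(1-r_k),\qquad r_k=\gamma_{k+1}/\gamma_k.$$
By AM–GM again, $(\prod r_k)^{1/t}+(\prod(1-r_k))^{1/t}\le1$. Since $\prod r_k=\Delta(\omega^t)$, the first claim follows.

Next, write $W$ in an orthonormal basis that extends $O$. Then $X=W_{11}-W_{12}W_{22}^{-1}W_{21}$. Thus $\det W=\det X\det W_{22}$ and $\operatorname{tr}W\ge\operatorname{tr}X+\operatorname{tr}W_{22}$, so $\psi(W)\ge\psi(X)$. Finally, $(\operatorname{tr}X/q)^q\le\mathrm e^{\operatorname{tr}X-q}$ gives $\chi\ge\mathrm e^{-\psi(X)}$. ∎

### A.2 Proof of Lemma 2

Let $z=\Sigma^{-1/2}\xi$, and let $g$ be the density of $\mathcal N(0,W)$ with respect to $\mathcal N(0,I)$. Then $2\log g(z)=z^\top(I-W^{-1})z-\log\det W$. Since $\mathbb E[zz^\top\mid\mathcal E]=W$ and $\mathbb Eg(z)=1$, Jensen's inequality gives
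$$\tfrac12\psi(W)=\mathbb E[\log g(z)\mid\mathcal E]\le\log\mathbb E[g(z)\mid\mathcal E]\le\log(1/p).\qquad∎$$

### A.3 Proof of Lemma 3

The embedded instance has Hessians $\tilde H_i=I+U(H_i-I)U^\top$ and linear terms $Ue_1$. Its covariance $\tilde\Sigma$ satisfies $\tilde\Sigma\succeq I$, and its minimizer is $\omega^*=U\Sigma^{-1}e_1$. The answer to $(\varphi,v,w)$ is
$$\varphi(1)(v-w)+U\Big[\big(\varphi(H_i)H_i-\varphi(1)I\big)U^\top v-\big(\varphi(H_i)-\varphi(1)I\big)U^\top w-\varphi(H_i)e_1\Big].\tag{3}$$
Both $\varphi(H_i)$ and $\varphi(H_i)H_i$ are affine in $H_i$. This is clear for gradient queries, and for Newton-type queries it holds because $H_i$ has at most two eigenvalues. Both matrices are therefore block tridiagonal.

Let $U_k$ consist of the columns of $U$ in level $k$. If $U^\top v$ and $U^\top w$ vanish above level $k\ge1$, then (3) is determined by the query and $U_1,\dots,U_{k+1}$.

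Put $a=(1-\theta)/(1+\theta)$. By (2), $\|\omega^*\|^2_{\tilde\Sigma}=\|Ue_q\|^2_{\tilde\Sigma^{-1}}=a$ and $\langle\omega^*,Ue_q\rangle=a\theta^{q-1}$. The Cauchy–Schwarz inequality gives
$$\sqrt{\Delta(\hat\omega)}\ge\theta^{q-1}-|\langle\hat\omega,Ue_q\rangle|/a.\tag{4}$$

*Deterministic methods.* Let $d\ge D+2QK+1$, and choose $U_1$ arbitrarily. Inductively, the queries of round $k$ are determined by $U_1,\dots,U_k$. Choose $U_{k+1}$ orthogonal to these blocks and to all vectors queried so far. All later blocks will also be orthogonal to those vectors, so the answers of round $k$ are now determined. After round $K$, choose $U_q=U_{K+2}$ in the same way, and also orthogonal to $\hat\omega$. Then (4) gives $\Delta(\hat\omega)\ge\theta^{2q-2}\ge\theta^{2q}$.

*Randomized methods.* Draw $U$ uniformly among the isometries, with $d>D$. Define the *truncated answer* in round $k$ by deleting from $U^\top v$ and $U^\top w$ in (3) all levels above $k$. It differs from the exact answer by at most
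$$2\|\varphi(\tilde H_i)\|\big(\|\tilde H_i\|\|U_{>k}^\top v\|+\|U_{>k}^\top w\|\big),\tag{5}$$
because $1$ is an eigenvalue of $\tilde H_i$.

Under truncated answers, each vector $u$ submitted in round $k$ depends only on $U_1,\dots,U_k$ and the random seed. We count $\hat\omega$ as submitted in round $K+1$. Given these variables, $U_{>k}$ is uniform in the orthogonal complement of $U_1,\dots,U_k$. Markov's inequality gives, for any $\delta>0$,
$$\mathbb P\big(\|U_{>k}^\top u\|>\delta\|u\|\big)\le\frac{D}{(d-D)\delta^2}.$$

Choose $\delta\le\eta/2$ with $2\delta/\sqrt a\le\theta^{q-1}-\theta^q$. For large $d$, with probability at least $0.99$ none of these at most $2QK+1$ events occurs. In that case all truncated answers are $\eta$-accurate by (5). If $\|\hat\omega\|\ge2\sqrt a$, then $\tilde\Sigma\succeq I$ gives $\Delta(\hat\omega)\ge1$. Otherwise (4) gives $\Delta(\hat\omega)\ge\theta^{2q}$.

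Let the answering rule return the truncated answer when it is $\eta$-accurate, and the exact answer otherwise. On the event above it produces the same run. Averaging over $U$ yields a fixed embedding with the required property. ∎

### A.4 Proof of Lemma 4

**Scalar quantization.** Divide $\mathbb R$ into $2^r$ intervals of equal standard Gaussian mass. Let $\delta(r)$ be the expected conditional variance of $x\sim\mathcal N(0,1)$ given its interval. We claim that
$$\delta(r)\le2^{-r/4}.\tag{6}$$
We have $\delta(0)=1$, and $\delta(r)\le\delta(1)=1-2/\pi<1/2$ for $r\ge1$. This proves (6) for $r\le4$.

For larger $r$, clip $x$ to $[-a,a]$. The oscillations of the clipped variable over the intervals sum to at most $2a$, so its expected conditional variance is at most $a^22^{-r}$. The remainder has absolute value $(|x|-a)_+\le x^2/(4a)$. Hence
$$\sqrt{\delta(r)}\le a2^{-r/2}+\sqrt3/(4a).$$
Optimizing over $a$ gives $\delta(r)\le\sqrt3\,2^{-r/2}$, which implies (6) for $r\ge4$.

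**The partition.** Let $R=\max\{1,\lfloor\frac12\log_2n\rfloor\}$, so that $R\ge\frac14\log_2n$. Choose $r_1,\dots,r_q\in\{\lfloor R/q\rfloor,\lceil R/q\rceil\}$ with sum $R$. Quantizing coordinate $j$ into $2^{r_j}$ intervals divides $\mathbb R^q$ into $M=2^R$ boxes of equal mass. Up to null sets, negation permutes the boxes, and it fixes none because $R\ge1$.

Say that $(i,s)$ *matches* if $sz_i$ lies in the same box as $z_0$. Choose the owner uniformly among the matching pairs, or uniformly among all pairs if none matches. The probability of no match is $\nu=(1-2/M)^h$. If $M=2$, then $\nu=0$. Otherwise $M^2\le n$, so $\nu\le\mathrm e^{-n/M}\le\mathrm e^{-M}$. In both cases $\nu\le1/(2M)$.

Permutations and sign changes of $z_1,\dots,z_h$ show that the owner is uniform, both when a match exists and when none does. We now condition on the owner being $(i,s)$ and compute the second moments.

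- The rule depends only on the boxes of $z_0,\dots,z_h$. It is unchanged if one permutation of the boxes that commutes with negation is applied to all of them. These permutations act transitively, so the box of each $z_j$ is uniform, even given whether a match exists. Given all the boxes and the owner, the $z_j$ are independent Gaussians restricted to their boxes. Each $z_j$ is therefore standard Gaussian, and all diagonal blocks equal $I$.
- For $j\notin\{0,i\}$, negating $z_j$ does not change the probability of choosing $(i,s)$. All off-diagonal blocks involving $z_j$ thus vanish. So do those involving the independent variable $\zeta$.
- Given no match, negating $z_i$ shows that $z_0z_i^\top$ has mean zero. Given a match, $z_0$ and $sz_i$ are independent draws from the same uniformly chosen box. The centroid of that box has independent centered coordinates with variances $1-\delta(r_j)$.

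It follows that $(W_{i,s}(G_0))$ is realizable for $G_0=(1-\nu)\operatorname{diag}(1-\delta(r_j))$.

**Convexity.** Rotating $z_0$ by $O_1$ and all of $z_1,\dots,z_h$ by $O_2$ replaces $G_0$ with $O_1G_0O_2^\top$. Averaging over coordinate permutations gives $gI$, where $g=\operatorname{tr}G_0/q$. We then obtain $gO$ for every orthogonal $O$. The convex hull of the orthogonal group is the unit ball of the operator norm, so we obtain every $G$ with $\|G\|\le g$.

It remains to bound $g$. Write $R/q=r+u$ with $r$ an integer and $u\in[0,1)$. By (6) and $1-2^{-1/4}\ge(\log2)/5$,
$$\frac1q\sum_j\delta(r_j)\le2^{-r/4}\big(1-u(1-2^{-1/4})\big)\le2^{-R/(5q)}.$$
Put $\lambda=2^{-R/(10q)}$. Then $\nu\le1/(2M)\le\lambda/2$, and
$$g\ge(1-\lambda/2)(1-\lambda^2)\ge1-\lambda\ge1-n^{-1/(40q)}.\qquad∎$$

### A.5 Proof of Lemma 5

Let $x_j$ denote the scalar coordinates of $z$, and define
$$F_a(z)=\sum_j(E_a)_{jj}\big(1-\sqrt{\mathrm e}\cos x_j\big)+\frac\pi4\sum_{j\ne k}(E_a)_{jk}\operatorname{sgn}(x_jx_k).$$
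A standard Gaussian $x$ satisfies $\mathbb E\cos x=\mathrm e^{-1/2}$, $\mathbb E[x^2\cos x]=0$ and $\mathbb E|x|=\sqrt{2/\pi}$. Hence $\mathbb EF_a=0$ and $\mathbb E[F_azz^\top]=E_a$. Moreover, $|F_a|\le3|E_a|_1\le1$ and $\sum_aF_a=0$. Take $\alpha_a=(1+F_a)/n$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2, which give $\chi\ge p_i^2$.

For part (b), first let $n=2h$ be even. Set
$$q=K+2,\qquad\beta=n^{-1/(80q)},\qquad\theta=\Big(\frac{1-\beta}{1+\beta}\Big)^2,\qquad\tau=\frac{\beta^2}{1+\beta^2},\qquad\kappa=\frac{48q^2}{\beta^4}.$$
By (2),
$$\|A\|\le\Big(\frac{1+\beta^2}{2\beta}\Big)^2\le\beta^{-2},\qquad\sqrt{1-1/\|A\|}\le\frac{1-\beta^2}{1+\beta^2}=(1-\tau)(1-\beta^2).\tag{7}$$

**Hessians.** Let $B$ be the lower bidiagonal Cholesky factor with $BB^\top=A-I$. The matrix $I-B^\top B/(\kappa-1)$ is tridiagonal and positive definite. Cholesky factorization in reverse order writes it as $C^\top C$, with $C$ lower bidiagonal.

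Let $D=q(h+1)$, and divide $\mathbb R^D$ into blocks $0,\dots,h$ of size $q$. Level $j$ consists of the $j$th coordinates of all blocks. Let $\Pi_j$ project onto block $j$. Let $V_{i,s}\in\mathbb R^{D\times q}$ have $sB/\sqrt{\kappa-1}$ in block $0$, $C$ in block $i$, and zeros elsewhere. By the choice of $C$, it is an isometry. Define
$$P_{i,s}=V_{i,s}V_{i,s}^\top+\sum_{j\in[h]\setminus\{i\}}\Pi_j,\qquad H_{i,s}=I+(\kappa-1)P_{i,s}.$$
Then $P_{i,s}$ is an orthogonal projection, so the eigenvalues of $H_{i,s}$ are $1$ and $\kappa$. Each column of $V_{i,s}$ is supported on at most two consecutive levels, so $H_{i,s}$ is block tridiagonal with respect to the levels.

Put $Y=(\kappa-1)(I-CC^\top)$. Since $C$ is square, $Y$ has the same eigenvalues as $B^\top B$, and so $0\preceq Y\preceq\beta^{-2}I$. On blocks $0$ and $i$, the matrix $H_{i,s}$ equals
$$\begin{pmatrix}A&s\sqrt{\kappa-1}\,BC^\top\\ s\sqrt{\kappa-1}\,CB^\top&\kappa I-Y\end{pmatrix},$$
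and on every other block it equals $\kappa I$. The average of the $n$ Hessians is
$$\Sigma=\operatorname{diag}(A,S,\dots,S),\qquad S=\kappa I-Y/h\succeq(\kappa/2)I.$$

**Whitening.** The $(0,i)$ block of $\Sigma^{-1/2}H_{i,s}\Sigma^{-1/2}$ is $sG$, where
$$G=\big(A^{-1/2}B\big)\big(\sqrt{\kappa-1}\,C^\top S^{-1/2}\big).$$
The first factor has norm $\sqrt{1-1/\|A\|}$. The second has norm at most $1$, because $(\kappa-1)CC^\top\preceq\kappa I-Y\preceq S$. By (7),
$$\|G\|/(1-\tau)\le1-\beta^2=1-n^{-1/(40q)}.\tag{8}$$

Let $Y'=S^{-1/2}YS^{-1/2}\succeq0$. The diagonal blocks of the whitened Hessian are $I$ in block $0$, $I-(1-1/h)Y'$ in block $i$, and $I+Y'/h$ in the other $h-1$ blocks. Their total deviation from the identity, measured in $|\cdot|_1$, is at most
$$2|Y'|_1\le2q\operatorname{tr}Y'\le\frac{4q^2}{\kappa\beta^2}=\frac{\beta^2}{12}\le\frac\tau6.\tag{9}$$
The first inequality uses $|Y'_{jk}|\le(Y'_{jj}+Y'_{kk})/2$.

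**Data and partition.** Let $z=(z_0,\dots,z_h,\zeta)$ be standard Gaussian, and put
$$\xi=\Sigma^{1/2}(z_0,\dots,z_h),\qquad\omega^*=\Sigma^{-1}e_1,\qquad y=\xi^\top\omega^*+\sigma\zeta.$$
Define $u_{i,s}=\sigma^{-1}\Sigma^{-1/2}(e_1-H_{i,s}\omega^*)$. These vectors sum to zero. Choose $\sigma$ so large that $2|u_{i,s}|_1\le\tau/6$ for all $(i,s)$. We want the conditional second moment of $z$ at client $(i,s)$ to be
$$\begin{pmatrix}\Sigma^{-1/2}H_{i,s}\Sigma^{-1/2}&u_{i,s}\\ u_{i,s}^\top&1\end{pmatrix}=W_{i,s}(G)+E_{i,s},$$
where this equation defines $E_{i,s}$. The matrices $E_{i,s}$ sum to zero, and $|E_{i,s}|_1\le\tau/3$ by (9). Moreover,
$$W_{i,s}(G)+E_{i,s}=(1-\tau)\,W_{i,s}\Big(\frac G{1-\tau}\Big)+\tau\Big(I+\frac{E_{i,s}}\tau\Big).$$
By (8), Lemmas 4 and 5, and convexity, this tuple is realizable. The resulting partition has equal shares, Hessians $H_{i,s}$, and linear terms
$$b_{i,s}=H_{i,s}\omega^*+\sigma\Sigma^{1/2}u_{i,s}=e_1.$$
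It is thus a well-specified chain with $J_2=[n]$.

**The bound.** For odd $n$, perform the construction with $n-1\ge\sqrt n$ clients, and split one client into two by a fair coin. The result is a balanced chain whose value of $\kappa$ is no larger than stated. In both cases $\beta\le n^{-1/(160q)}$. Since $\theta\ge(1-\beta)^4$,
$$\theta^{2q}\ge(1-\beta)^{8q}\ge\big(1-n^{-1/(160q)}\big)^{320q}=\rho_{1/n}(320q).$$
Lemma 3 completes the proof. ∎

### B.2 Proof of Theorem 2

The upper bound follows from Lemmas 1 and 2 with $\mathcal E=\{\iota\in J_2\}$.

For the lower bound, let $q=K+2$ and $\theta=1-p^{1/q}$. By (2), $\det A=(1-\theta^2)/p^2$. Let $z=(z_0,\zeta)\sim\mathcal N(0,I_{q+1})$, and put $\xi=A^{1/2}z_0$, $\omega^*=A^{-1}e_1$ and $y=\xi^\top\omega^*+\sigma\zeta$. Define
$$W'=\begin{pmatrix}A^{-1}&u\\ u^\top&1-\theta^2/2\end{pmatrix},\qquad u=\sigma^{-1}A^{-1/2}(e_1-\omega^*).$$
For large $\sigma$ we have $0\prec W'\prec I$ and $\det W'>p^2$, since these strict inequalities hold at $u=0$. The density $g$ of $\mathcal N(0,W')$ with respect to $\mathcal N(0,I)$ is then at most $1/p$.

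Send $z$ to the group $J_2$ with probability $p\,g(z)$, and to its complement otherwise. Within each group, choose the owner independently, with probabilities proportional to the shares. Given $\iota\in J_2$, we have $z\sim\mathcal N(0,W')$. Hence $H_i=I$ and $b_i=\omega^*+\sigma A^{1/2}u=e_1$ for $i\in J_2$. For the other clients, $H_i=(A-pI)/(1-p)\succeq I$ and $b_i=e_1$.

This instance is a chain. In any embedding, the uploaded pairs are $(I,Ue_1)$, so Lemma 3 covers matrix methods. It gives the level $\theta^{2q}=\rho_p(2K+4)$. ∎

### B.3 Proof of Corollary 1

Write $T=T(1/n,\varepsilon)$. By Theorem 1(b), a successful vector method has $T\le320(K+2)\le960K$. Conversely, $p_i\ge1/(2n)\ge n^{-2}$, so
$$\rho_{p_i}(\lceil2T\rceil)\le\rho_{n^{-2}}(2T)=\varepsilon^2\le\varepsilon.$$
Thus $2\lceil2T\rceil+1\le4T+3$ rounds suffice. The bounds for matrix methods follow from Theorem 2, taking $t=\lceil T(p,\varepsilon)\rceil$ for the upper bound.

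For the last claim, put $x=L_+/T(p,\varepsilon)$. The defining equation gives $x\ge\log2$ and
$$L_-/T(p,\varepsilon)=-\log(1-\mathrm e^{-x})\in[\mathrm e^{-x},2\mathrm e^{-x}].$$
Therefore $x\mathrm e^x/2\le L_+/L_-\le x\mathrm e^x$, and so $x=\Theta(\log(1+L_+/L_-))$. ∎

### B.4 Proof of Theorem 3

We use three standard facts about an $m\times d$ standard Gaussian matrix $Z$ with $m\ge d$.

1. We have $\mathbb E\|Z\|\le\sqrt m+\sqrt d$. With probability at least $1-2\mathrm e^{-u^2/2}$, all singular values of $Z$ lie within $\sqrt d+u$ of $\sqrt m$ [17].
2. A function of $Z$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $u$ with probability at most $\mathrm e^{-u^2/2}$ [17].
3. For a fixed isometry $O\in\mathbb R^{d\times q}$, the variable $1/\det(O^\top(Z^\top Z)^{-1}O)$ is distributed as a product of independent chi-square variables with $m-d+1,\dots,m-d+q$ degrees of freedom [18, Section 3.2].

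Let $Z_S$ have rows $\Sigma^{-1/2}\xi_j$ for $j\in S$, and put $W_S=Z_S^\top Z_S/|S|$. Set $L=\log(1/p)+2$. Fix $S$ of size $N_0$ and $q\le d$.

**Large eigenvalues.** Let $s_q$ be the sum of the $q$ largest eigenvalues of $W_S$. Then $\sqrt{N_0s_q}=\max_O\|Z_SO\|_F$, where $O$ ranges over $d\times q$ isometries. This function is 1-Lipschitz, and its mean is at most $\frac54\sqrt{qN_0}$. Except with probability $\mathrm e^{-LN_0}$, we therefore have $\sqrt{s_q}\le\frac54\sqrt q+\sqrt{2L}$, and hence
$$(s_q/q)^q\le4^q(1+L/q)^q\le4^q\mathrm e^L.\tag{10}$$

**Small eigenvalues.** Let $V$ be chi-square with $\nu\ge N_0-d+1$ degrees of freedom, and let $a=N_0/4$. The inequality $(\log\Gamma)'(x)\ge\log(x-\frac12)$ gives
$$\mathbb E(N_0/V)^a=\Big(\frac{N_0}2\Big)^a\frac{\Gamma(\nu/2-a)}{\Gamma(\nu/2)}\le\Big(\frac{N_0}{\nu-2a-1}\Big)^a\le3^a.$$
By a volume argument, the $d\times q$ isometries contain a $\frac12$-net in the operator norm of size at most $5^{dq}\le2^{qa}$. Fact 3, Markov's inequality and a union bound show that, except with probability $\mathrm e^{-LN_0}$, every $O$ in the net satisfies
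$$\det(O^\top W_S^{-1}O)\le6^q\mathrm e^{4L}.$$

Let $w_1,\dots,w_q$ be the $q$ smallest eigenvalues of $W_S$, with orthonormal eigenvectors $O_*$. Take $O$ in the net with $\|O-O_*\|\le\frac12$. The singular values of $O_*^\top O$ are at least $\frac12$, and $W_S^{-1}\succeq O_*\operatorname{diag}(1/w_j)O_*^\top$. Thus $\det(O^\top W_S^{-1}O)\ge4^{-q}/\prod_jw_j$, and
$$\prod_{j\le q}w_j\ge24^{-q}\mathrm e^{-4L}.\tag{11}$$

**Combining the bounds.** There are at most $(\mathrm e/p)^{N_0}=\mathrm e^{(L-1)N_0}$ sets $S$. Hence (10) and (11) hold for all $S$ and $q$, except with probability $2d\,\mathrm e^{-N_0}\le\mathrm e^{-N_0/32}$. By Fact 1, $\frac14I\preceq W_{[N]}\preceq\frac94I$, except with probability $2\mathrm e^{-N/32}$.

Assume all these bounds, and apply Lemma 1 with the pooled empirical Hessian in place of $\Sigma$. The ordered eigenvalues of its matrix $W$ lie between $\frac49$ and $4$ times those of $W_S$.

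If $\Delta(\omega^t)>0$, then $q=t+1\le d$. Since $X^{-1}$ is a compression of $W^{-1}$, the determinant of $X$ is at least the product of the $q$ smallest eigenvalues of $W$. Since $X\preceq O^\top WO$, its trace is at most the sum of the $q$ largest. Therefore
$$\chi\ge\frac{(4/9)^q\,24^{-q}\,\mathrm e^{-4L}}{4^q\cdot4^q\,\mathrm e^{L}}=864^{-(t+1)}\mathrm e^{-10}p^5\ge c^tp^5,\qquad c=864^{-2}\mathrm e^{-10}.$$
Lemma 1 now gives the claim. The events used do not involve the responses, so the bound holds for all responses simultaneously. ∎
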